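# A remark on the descent rule for block coordinate descent with pairwise interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Chambolle and Pock that alternating proximal descent, applied to a pairwise quadratic plus block separable convex functions, can be accelerated to the rate $O(1/k^2)$ whenever a minimizer exists. The proof replaces each pair term by its tangent at the state reached between the updates of its two variables. A whole sweep then becomes a single proximal step. We obtain their descent inequality exactly, for any number of blocks, and a rate whose constant cannot be lowered for this iteration.

## 1 Introduction

We consider the problem

$$\min_{x=(x_i)_{i=1}^n}\ \mathcal E(x):=f(x)+q(x),\qquad f(x)=\sum_{i=1}^n f_i(x_i),\quad q(x)=\frac12\Big|\sum_{i=1}^n A_ix_i\Big|^2, \tag{1}$$

where $n\ge2$, each $f_i$ is a proper convex lsc function on a real Hilbert space $\mathcal X_i$, and the $A_i:\mathcal X_i\to\mathcal X$ are bounded linear operators into a Hilbert space $\mathcal X$. The interactions are called *pairwise* if

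$$q(x)=\frac12\sum_{i<j}|A_{i,j}x_i+A_{j,i}x_j|^2 \tag{2}$$

for some bounded linear operators $A_{i,j}$ from $\mathcal X_i$ into Hilbert spaces $\mathcal X_{i,j}=\mathcal X_{j,i}$. This always holds for $n=2$, which includes the dual form of Dykstra's algorithm for two sets.

The main result of Chambolle and Pock [4] is that, under (2), cyclic descent on the blocks can be combined with the extrapolation of FISTA [2, 10]. If $x^*$ is a minimizer, then after $k$ sweeps

$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2\,\|x^0-x^*\|_N^2}{(k+1)^2}, \tag{3}$$

for an explicit block diagonal operator $N$, given in (12) below. Their proof adds up $n$ block inequalities, rearranges the resulting double sums, and estimates the cross terms which remain [4, (19)–(24), (31)]. It is the only earlier proof for more than two blocks that we know of.

Our contribution is an argument in which no cross terms appear. For $i<j$, the term of (2) joining $x_i$ and $x_j$ has the same residual just *after* the update of $x_i$ and just *before* the update of $x_j$. Both updates can therefore be written with one and the same tangent to this term. The sum of these tangents is an affine minorant of $q$, and the usual proof of the forward-backward descent rule applies to it.

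We use the numbering of the first preprint version of [4]. There, the last display of Section 3.3 carries an extra factor $1/2$ compared with (3). This is a misprint: the derivation in [4] gives (3), as do its two-block statements, and we show in Section 3.3 that the halved bound is false.

The other ingredients are known. For two blocks, one of them minimized exactly, the reduction to a proximal gradient method is found in [4, Section 2.4] and [7, Section 5]. The two-block theory is extended in [5] to strongly convex problems and to multiple inner steps. The idea that a suitable affine minorant (that is, an $\varepsilon$-subgradient) can replace the gradient in an accelerated method underlies the framework of Monteiro and Svaiter [9]. What we add is the choice of the minorant, with a separate point of tangency for each pair.

Without the structure (2), estimates for the unaccelerated method are given in [1, 3, 7, 11, 12], and a different accelerated cyclic method is studied in [8].

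Section 2 proves the two standard facts we need, so that the note is self-contained. Section 3 treats problem (1), with the main argument in Section 3.2. Section 3.1, which is not used afterwards, recovers the $O(1/k)$ rate of [4] for coercive energies. Section 4 applies the same argument to a semi-implicit scheme for smooth convex pair terms.

## 2 The descent rule for an affine minorant, and its acceleration

In this section $\mathcal E=f+g$ on a real Hilbert space, with $f$ proper convex lsc and $g$ convex and continuous. The operator $N$ is bounded, self-adjoint and nonnegative, possibly singular, and $\|x\|_N^2=\langle Nx,x\rangle$.

### 2.1 The descent rule

If $h$ is convex and $N(\bar x-\hat x)\in\partial h(\hat x)$, then for all $x$

$$h(x)+\tfrac12\|x-\bar x\|_N^2\ \ge\ h(\hat x)+\tfrac12\|\hat x-\bar x\|_N^2+\tfrac12\|x-\hat x\|_N^2 . \tag{4}$$

Indeed, once the squares are expanded, this reads $h(x)\ge h(\hat x)+\langle N(\bar x-\hat x),x-\hat x\rangle$. It is the classical three-point inequality [6, 14]. Taking $h=f+\ell$ with $\ell\le g$, and using $\mathcal E\ge h$ on the left, we obtain:

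**Lemma 1.** *Let $\ell\le g$ be a continuous affine function, and suppose that*

$$0\in\partial f(\hat x)+\nabla\ell+N(\hat x-\bar x).$$

*Set $\rho=\frac12\|\hat x-\bar x\|_N^2-(g-\ell)(\hat x)$. Then for all $x$,*

$$\mathcal E(x)+\tfrac12\|x-\bar x\|_N^2\ \ge\ \mathcal E(\hat x)+\tfrac12\|x-\hat x\|_N^2+\rho. \tag{5}$$

In forward-backward splitting, $\ell$ is the tangent to $g$ at $\bar x$. The lemma allows any minorant, and this one may depend on $\hat x$.

### 2.2 Acceleration

We recall the argument of Beck and Teboulle [2]. Let $t_1=1$, $t_k\ge1$ and $t_{k+1}^2-t_{k+1}\le t_k^2$; for instance, $t_k=(k+1)/2$. Given a step $\bar x\mapsto\hat x=T\bar x$ and a point $x^0$, let $x^1=Tx^0$ and, for $k\ge1$,

$$\bar x^k=x^k+\frac{t_k-1}{t_{k+1}}(x^k-x^{k-1}),\qquad x^{k+1}=T\bar x^k. \tag{6}$$

**Lemma 2.** *If every step satisfies (5) with $\rho\ge0$, and $x^*$ minimizes $\mathcal E$, then for $k\ge1$*

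$$\Delta_k:=\mathcal E(x^k)-\mathcal E(x^*)\le\frac{\|x^0-x^*\|_N^2}{2t_k^2}.$$

*Proof.* Put $z^k=x^{k-1}+t_k(x^k-x^{k-1})$ and $V_k=2t_k^2\Delta_k+\|z^k-x^*\|_N^2$. Since $z^1=x^1$, inequality (5) for the first step, with $x=x^*$, gives $V_1\le\|x^0-x^*\|_N^2$.

For $k\ge1$, write $t=t_{k+1}$ and choose $x=(1-1/t)x^k+x^*/t$. Then

$$t(\bar x^k-x)=z^k-x^*,\qquad t(x^{k+1}-x)=z^{k+1}-x^*,$$

and $\mathcal E(x)-\mathcal E(x^*)\le(1-1/t)\Delta_k$ by convexity. Multiplying (5) by $2t^2$, we get

$$V_{k+1}\le2(t^2-t)\Delta_k+\|z^k-x^*\|_N^2\le V_k.$$

Hence $2t_k^2\Delta_k\le V_k\le V_1$. ∎

## 3 Alternating proximal descent

We return to (1). Choose bounded self-adjoint operators $P_i$ with $B_i:=P_i-A_i^*A_i\ge0$, and let $P$ and $B$ be the corresponding block diagonal operators. A *sweep* $\hat x=T\bar x$ computes, for $i=1,\dots,n$ in turn,

$$\hat x_i\in\arg\min_u\ f_i(u)+q(\hat x_{<i},u,\bar x_{>i})+\tfrac12|u-\bar x_i|_{B_i}^2 . \tag{7}$$

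Expanding $q$ around $u=\bar x_i$ shows that, up to a constant, this objective equals

$$f_i(u)+\langle\nabla_iq(\hat x_{<i},\bar x_{\ge i}),u\rangle+\tfrac12|u-\bar x_i|_{P_i}^2. \tag{8}$$

Thus (7) is the scheme of [4], whose metrics $M_i/\tau_i$ are our $P_i$. The choice $P_i=I/\tau_i$ gives the linearized proximal step, and $B_i=0$ gives exact minimization.

We assume throughout that the minima in (7) are attained, which is automatic for $P_i=I/\tau_i$. Any minimizer may be selected. It satisfies

$$0\in\partial f_i(\hat x_i)+\nabla_iq(\hat x_{\le i},\bar x_{>i})+B_i(\hat x_i-\bar x_i). \tag{9}$$

### 3.1 The rate without extrapolation

Here (2) is not assumed. As in [1, 3, 4], we compare the decrease of the energy with its distance to the minimum.

Let $d=\hat x-\bar x$. Apply (4) to (8), with the metric $P_i$ and the test point $\bar x_i$. It shows that the objective in (7) decreases by at least $\frac12|d_i|_{P_i}^2$ between $\bar x_i$ and $\hat x_i$. Summing over $i$ gives

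$$\mathcal E(\hat x)+\tfrac12\|d\|_P^2\le\mathcal E(\bar x). \tag{10}$$

Next, by (9), the vector $p$ with components $p_i=A_i^*\sum_{j>i}A_jd_j-B_id_i$ belongs to $\partial\mathcal E(\hat x)$. Let $L=\max_i\|P_i\|$. Since $0\le A_i^*A_i\le P_i$ and $0\le B_i\le P_i$, we have $|p_i|\le\sqrt L\sum_{j\ge i}|d_j|_{P_j}$. Therefore $\|p\|\le n\sqrt L\,\|d\|_P$.

**Proposition 1** ([4, Proposition 2]). *If $\mathcal E$ is coercive and $x^{k+1}=Tx^k$, then $\mathcal E(x^k)-\min\mathcal E=O(1/k)$.*

*Proof.* By coercivity there is a minimizer $x^*$. Let $\Delta_k=\mathcal E(x^k)-\mathcal E(x^*)$. For $k\ge1$ these numbers are finite and, by (10), nonincreasing, so that $R=\sup_{k\ge1}\|x^k-x^*\|<\infty$.

For the sweep from $x^k$ to $x^{k+1}$, the subgradient inequality gives $\Delta_{k+1}\le R\|p\|$. With (10) and $C=2n^2LR^2$, this yields $\Delta_{k+1}^2\le C(\Delta_k-\Delta_{k+1})$. Hence

$$\Delta_k\Delta_{k+1}=\Delta_{k+1}^2+\Delta_{k+1}(\Delta_k-\Delta_{k+1})\le(C+\Delta_1)(\Delta_k-\Delta_{k+1}).$$

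As long as $\Delta_k$ stays positive, $1/\Delta_k$ thus grows by at least $1/(C+\Delta_1)$ at each step. It follows that $\Delta_k\le(C+\Delta_1)/k$. ∎

### 3.2 Pairwise interactions

Assume now (2), so that $\nabla_iq(x)=\sum_{j\ne i}A_{i,j}^*(A_{i,j}x_i+A_{j,i}x_j)$. For $i<j$, let

$$r_{i,j}=r_{j,i}:=A_{i,j}\hat x_i+A_{j,i}\bar x_j$$

be the residual of the pair between its two updates. The corresponding tangent minorant of $q$ is

$$\ell(x)=\sum_{i<j}\Big(\langle r_{i,j},A_{i,j}x_i+A_{j,i}x_j\rangle-\tfrac12|r_{i,j}|^2\Big).$$

It satisfies

$$q(x)-\ell(x)=\frac12\sum_{i<j}|A_{i,j}x_i+A_{j,i}x_j-r_{i,j}|^2\ \ge\ 0. \tag{11}$$

At the point $(\hat x_{\le i},\bar x_{>i})$ which appears in (9), the residual of the pair $\{i,j\}$ is $r_{i,j}$ if $j>i$, and $r_{i,j}+A_{i,j}(\hat x_i-\bar x_i)$ if $j<i$. So if we set

$$N_i=B_i+\sum_{j<i}A_{i,j}^*A_{i,j},\qquad N=\operatorname{diag}(N_1,\dots,N_n), \tag{12}$$

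then (9) reads

$$0\in\partial f_i(\hat x_i)+\sum_{j\ne i}A_{i,j}^*r_{i,j}+N_i(\hat x_i-\bar x_i).$$

The sum is $\nabla_i\ell$, so this is the hypothesis of Lemma 1. Finally, (11) at $x=\hat x$ gives

$$(q-\ell)(\hat x)=\frac12\sum_{i<j}|A_{j,i}(\hat x_j-\bar x_j)|^2=\tfrac12\|\hat x-\bar x\|_N^2-\tfrac12\|\hat x-\bar x\|_B^2,$$

that is, $\rho=\frac12\|\hat x-\bar x\|_B^2\ge0$. By Lemmas 1 and 2, we have proved:

**Theorem 1** (Chambolle and Pock [4, Section 3.3]). *Assume (2). Every sweep (7) satisfies, for all $x$,*

$$\mathcal E(x)+\tfrac12\|x-\bar x\|_N^2\ \ge\ \mathcal E(\hat x)+\tfrac12\|\hat x-\bar x\|_B^2+\tfrac12\|x-\hat x\|_N^2. \tag{13}$$

*If $x^*$ is any minimizer of $\mathcal E$, the iteration (6) with $t_k=(k+1)/2$ satisfies, for all $k\ge1$,*

$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2}{(k+1)^2}\Big(\|x^0-x^*\|_B^2+\sum_{i=1}^n\sum_{j<i}|A_{i,j}(x_i^0-x_i^*)|^2\Big). \tag{14}$$

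Inequality (13) is [4, (31)] term for term, and (14) is (3). The sequence defined by $t_{k+1}^2-t_{k+1}=t_k^2$ satisfies $t_k\ge(k+1)/2$, so it gives the same bound.

### 3.3 Two blocks, and the value of the constant

For $n=2$, take $A_{1,2}=A_1$ and $A_{2,1}=A_2$. Then $N=\operatorname{diag}(B_1,P_2)$, and (14) becomes

$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2}{(k+1)^2}\Big(|x_1^0-x_1^*|_{B_1}^2+|x_2^0-x_2^*|_{P_2}^2\Big).$$

This is the estimate of [4, Section 3.2]. For exact minimizations, the bracket reduces to $|A_2(x_2^0-x_2^*)|^2$, and only $x_2$ needs to be extrapolated. When $A_1=A_2=I$, we recover [4, Proposition 1].

**Remark 1.** The constant $2$ in (14) cannot be lowered. Take real variables and

$$\mathcal E(x)=|x_2|+\tfrac12(x_1+x_2)^2,\qquad B=0,$$

so that $x^*=0$ and $\|x\|_N=|x_2|$. If $\bar x_2\ge1$, the sweep gives $\hat x=(-\bar x_2,\bar x_2-1)$, and $\mathcal E(\hat x)=\hat x_2+\frac12$.

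For $x_2^0=1$ we find $\mathcal E(x^1)=\frac12$, which is equality in (14). For $x_2^0=4$ we have $\bar x^1=x^1=(-4,3)$ and $x^2=(-3,2)$. Then $\mathcal E(x^2)=\frac52$, whereas the halved bound mentioned in the introduction would be $\frac{16}9$.

The constant is also needed for large $k$, as we see by adapting the example of Taylor, Hendrickx and Glineur for FISTA [13, Section 4.2.2]. Let $s_0=0$ and $s_k=(k^2+5k+2)/8$ for $k\ge1$. Then $s_1=1$ and

$$s_{k+1}-s_k=1+\frac{k-1}{k+2}(s_k-s_{k-1})\qquad(k\ge1).$$

Fix $K\ge1$ and start from $x_2^0=2s_K$. By induction, $x_2^k=2s_K-s_k$ for $k\le K$, each sweep starting from a point with $\bar x_2\ge1$. Thus

$$\mathcal E(x^K)-\mathcal E(x^*)=s_K+\frac12>\frac{2\,\|x^0-x^*\|_N^2}{K^2+5K+2}.$$

## 4 Application: pair terms which are not quadratic

The choice of the points of tangency makes sense for any convex pair terms. Let

$$\mathcal E(x)=f(x)+g(x),\qquad g(x)=\sum_{i<j}g_{i,j}(x_i,x_j),$$

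where each $g_{i,j}$ is convex and $C^1$, and $\nabla_2g_{i,j}(u,\cdot)$ is $L_{i,j}$-Lipschitz for every $u$. Choose $\nu_i>0$ with $\nu_i\ge\sum_{j<i}L_{j,i}$, and let $N=\operatorname{diag}(\nu_iI)$. We consider the sweep which is implicit in the couplings with later blocks and explicit in the couplings with earlier ones:

$$\hat x_i=\arg\min_u\ f_i(u)+\sum_{j>i}g_{i,j}(u,\bar x_j)+\sum_{j<i}\langle\nabla_2g_{j,i}(\hat x_j,\bar x_i),u\rangle+\frac{\nu_i}2|u-\bar x_i|^2 . \tag{15}$$

Let $\ell$ be the sum of the tangents to the $g_{i,j}$ at the points $(\hat x_i,\bar x_j)$. By convexity, $\ell\le g$. The optimality conditions of (15) are exactly $0\in\partial f(\hat x)+\nabla\ell+N(\hat x-\bar x)$. Moreover, $(\hat x_i,\hat x_j)$ differs from the point of tangency only in its second variable, so that

$$(g-\ell)(\hat x)\le\frac12\sum_{i<j}L_{i,j}|\hat x_j-\bar x_j|^2\le\tfrac12\|\hat x-\bar x\|_N^2 .$$

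Hence $\rho\ge0$, and Lemmas 1 and 2 give:

**Proposition 2.** *Under the assumptions of this section, if $x^*$ minimizes $\mathcal E$, then the iteration (6) with the sweep (15) and $t_k=(k+1)/2$ satisfies, for all $k\ge1$,*

$$\mathcal E(x^k)-\mathcal E(x^*)\le\frac{2}{(k+1)^2}\sum_{i=1}^n\nu_i|x_i^0-x_i^*|^2 .$$

This statement concerns the scheme (15). We make no claim about exact block minimization when the pair terms are not quadratic.
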